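# Structured Mean Field Objectives and Gradients in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Bouchard-Côté and Jordan (2009) divided the acyclic subgraphs used in structured mean field into two classes. On $v$-acyclic subgraphs an iteration takes linear time. On $b$-acyclic subgraphs, which include every spanning tree of a graph with cycles, their gradient algorithm takes quadratic time. We show that a linear number of arithmetic operations suffices for the objective and its gradient on every acyclic subgraph, at every parameter value. The same holds for junction trees of bounded width. A full sweep of exact block coordinate ascent costs only an inverse Ackermann factor more. What separates the two classes is the dependence on the number of states: the exponent is two for $v$-acyclic subgraphs, and we prove that for every $b$-acyclic subgraph it is the exponent of matrix multiplication.

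## 1 Introduction

Mean field methods (Peterson and Anderson 1987) bound a log partition function from below by maximizing a variational objective over a tractable family of distributions. In the structured version (Saul and Jordan 1996, Wiegerinck 2000), the family is often specified by an acyclic subgraph $G'=(V,E')$ of the model graph $G=(V,E)$. Adding edges can only improve the optimal bound, so one would like $G'$ to be a spanning tree.

Bouchard-Côté and Jordan (2009) identified the obstacle. They call $G'$ *$v$-acyclic* if no omitted edge closes a cycle in it, and *$b$-acyclic* otherwise. In the first case the endpoints of each omitted edge are independent, and block coordinate ascent takes linear time per sweep. In the second case an omitted edge interacts with a whole path of $G'$. Their main algorithm builds one auxiliary chain per omitted potential and obtains the gradient, for a fixed number of states, in time $O(|E'|\cdot|E\setminus E'|)$.

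We replace this product by a sum. Let $q$ be the number of states per variable and $\omega$ the exponent of matrix multiplication. For pairwise models and arbitrary acyclic $G'$, we prove the following.

* The objective and its gradient can be computed deterministically in $O((|V|+|E|)q^3)$ operations. The factor $q^3$ can be lowered to $q^{\omega+\varepsilon}$, using randomness for the gradient only. This is our main result, Proposition 6.
* A sweep that maximizes the objective exactly over each conditional distribution in turn costs $O((|V|+|E|)\,\alpha(|V|)\,q^{\omega+\varepsilon})$, where $\alpha$ is the inverse Ackermann function (Proposition 7).
* On every $b$-acyclic subgraph, evaluating the contribution of the omitted edges takes $\Omega(q^\omega)$ arithmetic operations, and in the worst case $\Omega((|V|+|E|)q^\omega)$ (Proposition 8).

The first two results extend to junction trees and to factors of higher arity.

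To our knowledge, no subquadratic bound has been stated for general $b$-acyclic subgraphs. The closed form of the coordinate updates is due to earlier work (see Wiegerinck 2000), whose junction tree procedure propagates through the whole tree after each update. Geiger et al. (2006) save work by updating several potentials of a cluster together. Liu and Ihler (2010) obtain the $v$-acyclic case as a limit of negative tree reweighting and leave the relation to the $b$-acyclic case open. Shih and Ermon (2020) compute exact gradients for a larger class of variational families, given by probabilistic circuits. Their cost is again a product, of the number of terms in the model and the size of the circuit.

The underlying problem is to multiply transition matrices along many paths of a tree and to differentiate the result. For general semigroups, path products can be computed with an inverse Ackermann overhead (Tarjan 1979, Chazelle 1987, Alon and Schieber 1987), and this overhead is necessary (Chazelle and Rosenberg 1991). Combined with automatic differentiation, these results already yield a nearly linear gradient algorithm. For invertible matrices, prefix products remove the overhead. But transition matrices have rank one at every product distribution, and for junction trees they are singular at all parameter values. We handle singular matrices with bases ordered by age, an idea from persistent homology (Zomorodian and Carlsson 2005, Jacquard et al. 2021). Our contribution here is to extract from these bases both the products and their derivatives, on a branching tree, at a cost per path that is independent of the tree.

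Section 2 fixes notation and lists the results we cite. Section 3 contains the algorithms and the lower bound. Section 4 gives examples, and Section 5 concludes.

## 2 Background

### 2.1 Models and tractable families

There are $n=|V|$ variables, each with $q\ge2$ states. The model is

$$p_\theta(x)=\exp\Big\{\sum_{S\in\mathcal S}\theta_S(x_S)-A(\theta)\Big\},$$

where the $m=|\mathcal S|$ factors are given as real tables. Each scope $S\subseteq V$ has at most $r$ elements, and $r$ is a constant. For a pairwise model on a simple graph, $\mathcal S=V\cup E$.

One definition will cover both forests and junction trees. In a rooted tree, $\bar w$ denotes the parent of $w$. If $u$ is an ancestor of $v$, or $u=v$, then $[u,v]$ is the path from $u$ down to $v$, and $(u,v]$ is the same path without $u$.

**Definition 1** *Let $T$ be a tree with $N$ nodes and root $o$. Let its nodes carry sets $C_w\subseteq V$, with $C_o=\emptyset$, such that the nodes containing any given variable form a nonempty subtree. For $w\ne o$, put $I_w=C_w\setminus C_{\bar w}$ and fix $R_w\subseteq C_{\bar w}$. The associated* tractable family *consists of the distributions*

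$$Q_\kappa(x)=\prod_{w\ne o}\kappa_w(x_{I_w}\mid x_{R_w}),$$

*where the* kernels *$\kappa_w$ are strictly positive conditional distributions. We write $K=\max_w q^{|C_w|}$.*

For a forest $G'$, root each component, attach these roots to $o$, and take $C_w=\{w\}$ and $R_w=C_{\bar w}$. Then $N=n+1$ and $K=q$. For a junction tree of width $k$, attach one clique to $o$, and let $C_w$ be the cliques and $R_w=C_w\cap C_{\bar w}$. Then $K=q^{k+1}$.

Under $Q_\kappa$, the variables $Z_w=X_{C_w}$ form a Markov tree with transition matrices

$$P_w[y,z]=\mathbf 1[y\text{ and }z\text{ agree on }C_w\cap C_{\bar w}]\;\kappa_w(z_{I_w}\mid y_{R_w}).$$

We pad these with zeros to size $K\times K$. Let $P_{u,v}$ be the product of the $P_w$ over $w\in(u,v]$, taken from top to bottom, with $P_{u,u}=I$. It gives the conditional law of $Z_v$ given $Z_u$. The law $\mu_w$ of $Z_w$ is the row of $P_{o,w}$ indexed by the single state of $o$.

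### 2.2 The mean field objective

The objective is $\Phi=U+\mathcal H$, where

$$U=\sum_{S}U_S,\qquad U_S=\mathbb E_{Q_\kappa}[\theta_S(X_S)],\qquad \mathcal H=\sum_{w\neq o}\sum_y\mu_{\bar w}(y)\operatorname{Ent}(P_w[y,\cdot]).\tag{1}$$

Here $\operatorname{Ent}$ is Shannon entropy, and $\mathcal H$ is the entropy of $Q_\kappa$. We have $\Phi=A(\theta)-\mathrm{KL}(Q_\kappa\|p_\theta)\le A(\theta)$.

For forests, Bouchard-Côté and Jordan (2009) use the vertex and edge marginals $\tau$ of $G'$ as coordinates. They split $\theta$ into a retained part $\theta'$ and an omitted part $\vartheta$, and let $\Gamma(\tau)$ be the vector of marginals on omitted edges. Their fixed point update is

$$\tau\leftarrow\nabla A'(\theta'+J(\tau)\vartheta),\tag{2}$$

where $A'$ is the log partition function of the forest and the *embedding Jacobian* $J$ is the transposed Jacobian of $\Gamma$. The matrix $J$ can have quadratically many nonzero entries. However, (2) uses only $J\vartheta$, which is the gradient of the *coupling term* $\langle\vartheta,\Gamma(\tau)\rangle$. We compute this vector without forming $J$.

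The coordinates $\tau$ are overcomplete, so $J\vartheta$ depends on how $\Gamma$ is extended beyond realizable marginals. Two extensions give gradients whose difference is orthogonal to all differences of realizable marginals. Such a vector adds only a constant to the unnormalized log density in (2), so the update is unambiguous.

### 2.3 Model of computation

We charge unit cost for real arithmetic, comparisons, exponentials, logarithms and operations on indices. Call $\gamma\in(2,3]$ *admissible* if $K\times K$ matrices can be multiplied in $O(K^\gamma)$ operations. Every $\gamma\in(\omega,3]$ is admissible. It was recently shown that $\omega\le 9/4$ (OpenAI 2026; see Doğan et al. 2026), although our proofs do not use the value of $\omega$. Implied constants depend only on $r$ and $\gamma$.

We use four standard results.

* **(T1)** If a straight-line program of length $t$ computes a function near a point, its gradient there costs $O(t)$, by reverse mode differentiation (Linnainmaa 1976, Baur and Strassen 1983).
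* **(T2)** Inverting a nonsingular $K\times K$ matrix costs $O(K^\gamma)$ arithmetic operations and zero tests. So does finding the lexicographically first maximal independent set of rows of a $2K\times K$ matrix (Bunch and Hopcroft 1974, Jeannerod et al. 2013).
* **(T3)** After $O(N)$ preprocessing, lowest common ancestors in a tree cost $O(1)$ each (Harel and Tarjan 1984).
* **(T4)** If the nodes of a tree carry elements of a semigroup, then after $O(N)$ preprocessing the product along any path costs $O(\alpha(N))$. The elements are accessed only through the semigroup operation, which need not be commutative (Alon and Schieber 1987).

## 3 Path products and the embedding Jacobian

### 3.1 Reduction to path products

For $a\in V$, let $t(a)$ be the unique node with $a\in I_{t(a)}$.

**Definition 2** *The* skeleton *of a scope $S$ consists of $o$, the nodes $t(a)$ for $a\in S$, and their pairwise lowest common ancestors. A* link *of $S$ is a path $(u,v]$ where $v\ne o$ is in the skeleton and $u$ is its nearest proper ancestor in the skeleton.*

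A scope has fewer than $2r$ links, and they are disjoint. By (T3), all links can be found in $O(N+m)$ time. For a path $s=(u,v]$ we write $P_s=P_{u,v}$. The Markov property gives

$$U_S=\sum_{x_S}\theta_S(x_S)\sum_{z}\ \prod_{\text{links }(u,v]}P_{u,v}[z_u,z_v]\ \prod_{a\in S}\mathbf 1[(z_{t(a)})_a=x_a],\tag{3}$$

where $z$ ranges over assignments of states to the skeleton.

Given the link matrices, running sum-product on the skeleton for each $x_S$ evaluates (3) in $O(q^rK^2)$ operations. Pairwise factors are cheaper. If $S=\{a,b\}$ and $u$ is the lowest common ancestor of $t(a)$ and $t(b)$, then the joint law of $Z_{t(a)}$ and $Z_{t(b)}$ is

$$P_{u,t(a)}^{\top}\operatorname{diag}(\mu_u)\,P_{u,t(b)}.$$

Thus (3) has a straight-line program of length $O(c_\gamma)$, where

$$c_\gamma=\begin{cases}K^\gamma&\text{if }r\le2,\\ K^\gamma+q^rK^2&\text{otherwise.}\end{cases}$$

Expression (3) is linear in each link matrix. Hence for each link $s$ of $S$ we can write $U_S=\operatorname{tr}(W_{S,s}P_s)$, where $W_{S,s}$ depends only on the matrices of the other links of $S$. By (T1), $W_{S,s}$ costs $O(c_\gamma)$.

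List the links of all scopes as $(u_i,v_i]$, with their matrices $W_i$, for $i=1,\dots,M$. Here $M=O(m)$. The product rule gives $\mathrm dU=\sum_w\operatorname{tr}(H_w\,\mathrm dP_w)$, where

$$H_w=\sum_{i:\ w\in(u_i,v_i]}P_{w,v_i}\,W_i\,P_{u_i,\bar w}.\tag{4}$$

It remains to compute the products $P_{u_i,v_i}$ and the sums (4). In the next two subsections, the $P_w$ and $W_i$ are arbitrary real $K\times K$ matrices.

### 3.2 A normal form for path products

At each node $w$ we construct an invertible matrix $B_w$ and a total order $\prec_w$ on its row indices, which we call *slots*. At the root, take $B_o=I$ with the usual order.

For $w\neq o$, scan the rows of $B_{\bar w}P_w$ in the order $\prec_{\bar w}$. Slot $j$ *dies at $w$* if row $j$ lies in the span of the earlier rows; otherwise it *survives*. The surviving rows are independent. Form $B_w$ by keeping them in their slots and filling the other slots so as to complete a basis. Form $\prec_w$ from $\prec_{\bar w}$ by moving the slots that died to the end. Put

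$$\tilde P_w=B_{\bar w}P_wB_w^{-1},\qquad\text{so that}\qquad P_{u,v}=B_u^{-1}\tilde P_{u,v}B_v.\tag{5}$$

Applying (T2) to the ordered rows of $B_{\bar w}P_w$, followed by the rows of $I$, finds both the survivors and the completion. The whole construction therefore costs $O(NK^\gamma)$.

Let $e_j$ be the $j$th unit row vector. By construction:

* if $j$ survives at $w$, then $e_j\tilde P_w=e_j$;
* if $j$ dies at $w$, then $e_j\tilde P_w$ is supported on slots $i\prec_{\bar w}j$ that survive at $w$.

Now fix a path $[u,v]$. Let $d_j$ be the first node of $(u,v]$ at which slot $j$ dies, with $d_j=\infty$ if there is none. Let $L$ be the matrix with rows

$$\ell_j=\begin{cases}e_j-e_j\tilde P_{d_j}&\text{if }d_j\ne\infty,\\ e_j&\text{otherwise.}\end{cases}$$

A slot may die many times along the path, but only its first death matters.

**Proposition 3** *The matrix $L$ is unit triangular in the order $\prec_u$. If $g_j$ is the $j$th column of $L^{-1}$, then for every $w\in[u,v]$,*

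$$\tilde P_{u,w}=\sum_{j:\ d_j\notin(u,w]}g_j\ell_j.\tag{6}$$

To prove this, let $\mathcal A_w=\{j:d_j\notin(u,w]\}$. We claim that $\mathcal A_w$ is an initial segment of $\prec_w$, on which $\prec_w$ agrees with $\prec_u$. This is clear for $w=u$. Passing from $\bar w$ to $w$ removes the dying slots from the set and moves them to the end of the order, which preserves the claim.

Suppose $d_j=w$. Then $j\in\mathcal A_{\bar w}$, so by the claim $e_j\tilde P_w$ is supported on slots $i\in\mathcal A_w$ with $i\prec_uj$. This proves triangularity. It also shows that $\ell_j$ is supported on $\mathcal A_{\bar w}$, so $\ell_j\tilde P_t=\ell_j$ for all $t\in(u,\bar w]$. Moreover, $e_j\tilde P_w$ is fixed by $\tilde P_w$, so

$$\ell_j\tilde P_w=e_j\tilde P_w-e_j\tilde P_w=0.$$

If instead $d_j=\infty$, then $\ell_j$ is fixed along the entire path.

Thus, for every $w\in[u,v]$, the vector $\ell_j\tilde P_{u,w}$ equals $\ell_j$ if $j\in\mathcal A_w$ and is zero otherwise. In matrix form, $L\tilde P_{u,w}=\Pi_wL$, where $\Pi_w$ is the diagonal projection onto $\mathcal A_w$. Multiplying by $L^{-1}$ gives (6). ∎

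To find the nodes $d_j$, traverse $T$ depth first. For each slot $j$, keep in an array the stack of nodes on the current root path at which $j$ dies. Record its height $h_j(w)$ after entering each node $w$. This costs $O(NK)$ in total. When the traversal is at $v$, for any ancestor $u$ the node $d_j$ is entry $h_j(u)+1$ of the stack if $h_j(v)>h_j(u)$, and is $\infty$ otherwise.

So $L$ can be assembled in $O(K^2)$ operations. We can then form $\tilde P_{u,v}=L^{-1}\Pi_vL$, or apply it to a vector by triangular substitution. Together with (5), this proves:

**Proposition 4** *Any $M$ path products $P_{u_i,v_i}$ can be computed in $O((N+M)K^\gamma)$ operations, using only arithmetic and zero tests on the matrix entries. While the traversal is at $v$, the product of $\tilde P_{u,v}$ with a column vector costs $O(K^2)$, for any $u\in[o,v]$.*

### 3.3 Derivatives of path products

We cannot simply apply (T1) to this algorithm. At a singular matrix, the branch it follows is not valid in a neighborhood, and differentiating that branch can give a wrong answer (see Section 4). We give two ways to obtain (4).

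**A deterministic method.** Put $\tilde W_i=B_{v_i}W_iB_{u_i}^{-1}$. Define $\tilde H_w$ by (4) with tildes throughout, and set $\tilde H_o=0$. By (5), $H_w=B_w^{-1}\tilde H_wB_{\bar w}$. Consider the differences

$$\Delta_w=\tilde H_w-\sum_{t:\ \bar t=w}\tilde P_t\tilde H_t.\tag{7}$$

From the $\Delta_w$, one upward pass recovers all $\tilde H_w$, and hence all $H_w$, in $O(NK^3)$ operations.

The differences are additive over $i$, so consider a single path $(u,v]$ with matrix $\tilde W$. It contributes $\tilde P_{w,v}\tilde W\tilde P_{u,\bar w}$ to the first term of (7) when $w\in(u,v]$. It contributes $\tilde P_{w,v}\tilde W\tilde P_{u,w}$ to the sum in (7) when $w\in[u,v]\setminus\{v\}$. It makes no other contribution. By (6), for $w\in(u,v]$,

$$\tilde P_{u,\bar w}-\tilde P_{u,w}=\sum_{j:\ d_j=w}g_j\ell_j.$$

The contribution of this path to $\Delta_w$ is therefore

$$\mathbf 1[w=v]\,\tilde W\tilde P_{u,v}\;-\;\mathbf 1[w=u]\,\tilde P_{u,v}\tilde W\;+\sum_{j:\ d_j=w}\big(\tilde P_{w,v}\tilde Wg_j\big)\ell_j.\tag{8}$$

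Over all $w$ together, (8) consists of two matrix products and at most $K$ terms of rank at most one. We compute them while the traversal is at $v$. By Proposition 4, each of the latter terms costs $O(K^2)$. The cost per path is $O(K^3)$, whatever its length.

**A randomized method.** Introduce a $K\times K$ matrix of variables $\Xi_w$ for each $w\ne o$, and let

$$\hat P_w=\begin{pmatrix}P_w&\Xi_w\\0&P_w\end{pmatrix}.$$

The upper right block of $\hat P_{u,v}$ is $\sum_{w\in(u,v]}P_{u,\bar w}\,\Xi_w\,P_{w,v}$. So Proposition 4, in dimension $2K$, evaluates the linear function

$$f(\Xi)=\sum_i\operatorname{tr}\big(W_i\,[\hat P_{u_i,v_i}]_{12}\big)=\sum_w\operatorname{tr}(H_w\Xi_w)$$

at any $\Xi$ in $O((N+M)K^\gamma)$ operations.

Hold the $P_w$ and $W_i$ fixed. This evaluation has finitely many possible sequences of test outcomes, which partition the space of $\Xi$ into finitely many semialgebraic sets. The boundaries of these sets have measure zero. If the entries of $\Xi$ are independent and uniform on $[0,1]$, then with probability one $\Xi$ is interior to its set. The executed operations then form a straight-line program that computes $f$ near $\Xi$. Applying (T1) with respect to $\Xi$ returns the coefficients of $f$, which are the entries of the $H_w$.

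We have shown:

**Proposition 5** *For arbitrary matrices $P_w$ and $W_i$, all the sums (4) can be computed deterministically in $O((N+M)K^3)$ operations. Given uniform random reals, they can be computed in $O((N+M)K^\gamma)$ operations, exactly with probability one.*

### 3.4 Cost of the objective and gradient

Proposition 4 gives all link matrices. From them we obtain $U$ and all $W_{S,s}$ in $O(mc_\gamma)$ operations, and Proposition 5 then gives all $H_w$. Each entry of $P_w$ is either zero or an entry of $\kappa_w$, so the gradient of $U$ in $\kappa$ follows in $O(NK^2)$ operations.

The entropy in (1) is computed from the recursion $\mu_w=\mu_{\bar w}P_w$ by a straight-line program of length $O(NK^2)$, so (T1) gives its gradient.

For a forest, $\kappa_w(z\mid y)=\tau_{\bar ww}(y,z)/\tau_{\bar w}(y)$, except that $\kappa_w=\tau_w$ at the root of a component. The chain rule thus converts gradients in $\kappa$ to gradients in $\tau$ in $O(nq^2)$ operations. Keeping only the omitted edges in $U$ gives the coupling term and $J\vartheta$. This proves our main result.

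**Proposition 6** *For every tractable family, every $\theta$ and every $\kappa$, the objective $\Phi$ and its gradient can be computed deterministically in $O((N+m)c_3)$ operations. For every admissible $\gamma$, $O((N+m)c_\gamma)$ operations suffice to compute $\Phi$ deterministically and its gradient with probability one.*

*In particular, for a pairwise model and any acyclic subgraph, the objective, the coupling term, the vector $J(\tau)\vartheta$ and the update (2) cost*

$$O\big((|V|+|E|)\,q^3\big)$$

*deterministically. They cost $O((|V|+|E|)q^\gamma)$ if randomness is allowed for the last two.*

For bounded $K$ the cost is linear in the size of the input. The bound also covers a subgraph $G'$ of bounded treewidth that is not chordal, given a junction tree containing it. In that case sum-product computes the kernels from the natural parameters of $G'$, and (T1) carries the gradient back to those parameters.

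### 3.5 Block coordinate ascent

The update (2) comes with no ascent guarantee in the $b$-acyclic case. We now maximize $\Phi$ exactly over one kernel at a time.

**One update.** Fix all kernels but $\kappa_w$. Links of one scope are disjoint, so $U=\operatorname{tr}(H_wP_w)+\text{const}$, where $H_w$ does not depend on $\kappa_w$. The conditional entropy, given $Z_w=z$, of the variables introduced below $w$ satisfies

$$\eta_w(z)=\sum_{t:\ \bar t=w}\big\{\operatorname{Ent}(P_t[z,\cdot])+(P_t\eta_t)(z)\big\}.$$

Let $\rho$ and $\xi$ range over the values of $X_{R_w}$ and $X_{I_w}$. Let $z(y,\xi)$ be the state of $w$ determined by $\xi$ and a state $y$ of $\bar w$. Put

$$\pi(\rho)=\sum_{y:\ y_{R_w}=\rho}\mu_{\bar w}(y),\qquad \psi(\rho,\xi)=\frac1{\pi(\rho)}\sum_{y:\ y_{R_w}=\rho}\big\{H_w[z(y,\xi),y]+\mu_{\bar w}(y)\,\eta_w(z(y,\xi))\big\}.$$

Then (1) becomes

$$\Phi=\text{const}+\sum_\rho\pi(\rho)\Big\{\sum_\xi\kappa_w(\xi\mid\rho)\,\psi(\rho,\xi)+\operatorname{Ent}(\kappa_w(\cdot\mid\rho))\Big\}.$$

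The unique maximizer is the directed mean field update (Wiegerinck 2000, Section 5):

$$\kappa_w^+(\xi\mid\rho)\propto\exp\psi(\rho,\xi).\tag{9}$$

It raises $\Phi$ by $\sum_\rho\pi(\rho)\,\mathrm{KL}(\kappa_w(\cdot\mid\rho)\,\|\,\kappa^+_w(\cdot\mid\rho))$.

A *sweep* applies (9) to all $w\ne o$ in depth-first postorder. When $w$ is reached, its ancestors are unchanged, so the $\mu_{\bar w}$ computed at the start is still valid. Its proper descendants are final, so $\eta_w$ follows from the recursion above. Apart from the matrices $H_w$, a sweep therefore costs $O(NK^2)$. The difficulty is that $H_w$ must reflect all earlier updates of the sweep.

**Links are updated one at a time.** The links of a scope $S$, together with $o$, form a rooted subtree of $T$. The postorder of $T$ restricts to a postorder of this subtree. Every node of a link other than its bottom node has exactly one child in the subtree, and so immediately follows that child in the restricted order. Hence the nodes of each link are consecutive in this order.

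It follows that while a link $s$ of $S$ is being updated, every other link of $S$ is either entirely old or entirely new, and $W_{S,s}$ stays constant.

**Sharing work among links.** We store products along selected paths, in the spirit of the shortcut potentials of Kanagal and Deshpande (2009). Apply (T4) to all links, working in the free semigroup on the nodes and representing each product by pointers to its two factors. Discard identity factors and products not used by any link.

Every factor of the word spelled by a downward path is again a downward path. We therefore obtain, in $O(N+m\alpha(N))$ time, a list $\Sigma$ of $O(N+m\alpha(N))$ downward paths with these properties:

* each single node $w\neq o$ appears once;
* each link is identified with one entry;
* each entry with more than one node has a designated splitting $s's''$ into two earlier entries, with $s'$ above $s''$.

Write $P_s^-$ and $P_s^+$ for the product along $s$ before and after the sweep. First compute all $P^-_s$ in list order. Then, at each node $w$ of the sweep, do the following.

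1. For each scope $S$ having a link $s$ with bottom node $w$, compute $W_{S,s}$. Use $P^+$ for the links of $S$ already updated and $P^-$ for the others.
2. For each $s\in\Sigma$ with bottom node $w$, in reverse list order, compute
$$\Lambda_s=\sum_{S:\ s\text{ is a link of }S}W_{S,s}+\sum_{\sigma=s's}\Lambda_\sigma P^-_{s'}+\sum_{\sigma=ss''}P^+_{s''}\Lambda_\sigma.\tag{10}$$
The last two sums range over the designated splittings in which $s$ takes part.
3. Apply (9) with $H_w=\Lambda_{(\bar w,w]}$.
4. For each $s\in\Sigma$ with top node $w$, in list order, compute $P_s^+$.

Every quantity is available when it is used. In the second sum of (10), $\sigma$ has bottom node $w$ and is later in the list than $s$. In the third sum, the bottom node of $\sigma$ and the top node of $s''$ are proper descendants of $w$. In step 4, the upper part of $s$ has top node $w$ and is earlier in the list, and the lower part is already finished.

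To verify step 3, unroll (10). If a link $s=(u,v]$ contains $w$, then repeatedly splitting $s$ reaches the single node $w$ in exactly one way; otherwise it never reaches $w$. The pieces split off above $w$ multiply on the right to give $P^-_{u,\bar w}$. Those split off below multiply on the left to give $P^+_{w,v}$. Hence

$$\Lambda_{(\bar w,w]}=\sum_{S}\ \sum_{\text{links }s=(u,v]\text{ of }S,\ w\in s}P^+_{w,v}\,W_{S,s}\,P^-_{u,\bar w}.$$

Each $W_{S,s}$ is still current, as shown above. So this is (4) at the current kernels.

Each splitting accounts for $O(1)$ matrix products, and each link costs $O(c_\gamma)$ in step 1.

**Convergence.** Suppose that a link of $S$ contains $w$. The terms of $U_S$ that contain $\kappa_w(\xi\mid\rho)$ sum to $\mathbb E[\theta_S\mathbf 1(X_{R_w}=\rho,X_{I_w}=\xi)]$. The contribution of $S$ to $\psi$ is thus a conditional expectation of $\theta_S$. It follows that

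$$|\psi|\le\beta:=\sum_S\|\theta_S\|_\infty+n\log q.$$

After one sweep, all kernel entries are therefore at least $e^{-2\beta}/K$. The iterates stay in a compact set of positive kernels, on which $\pi$ is bounded away from zero.

The gains are summable because $\Phi\le A(\theta)$. By Pinsker's inequality, the changes in the kernels tend to zero. Immediately after $\kappa_w$ is updated, the derivatives of $\Phi$ in all feasible directions of $\kappa_w$ vanish. By continuity, they vanish for every $w$ at any limit point. We have proved:

**Proposition 7** *For every tractable family and admissible $\gamma$, a sweep of exact block maximizations can be carried out deterministically in*

$$O\big((N+m\,\alpha(N))K^\gamma+m\,c_\gamma\big)$$

*operations. Repeated sweeps never decrease $\Phi$, and every limit point of the iterates is stationary.*

On a $v$-acyclic forest, this sweep reproduces the exact component updates of Bouchard-Côté and Jordan (2009), by an argument like that of Wiegerinck (2000, Section 3). With the other components fixed, $\Phi$ is a constant minus the divergence to a tree distribution with some kernels $\kappa^*$. This divergence is $\sum_w\mathbb E\,\mathrm{KL}(\kappa_w\|\kappa_w^*)$. Once the terms below $w$ are zero, only the term of $w$ depends on $\kappa_w$, so the update sets $\kappa_w=\kappa_w^*$.

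### 3.6 Relation to matrix multiplication

We return to pairwise models and forests. On a $v$-acyclic subgraph the coupling term is $\sum_{ab\in E\setminus E'}\tau_a^\top\vartheta_{ab}\tau_b$. This costs $O(q^2)$ per omitted edge, which is the cost of reading $\vartheta$. We now show that matrix multiplication is unavoidable on every other acyclic subgraph.

Let $\nu$ be the largest number of omitted edges whose endpoints are joined in $G'$ by pairwise edge-disjoint paths. Then $\nu\ge1$ exactly when $G'$ is $b$-acyclic. Let $q\ge3$. Suppose that an algorithm computes the coupling term, for all $\vartheta$ and all realizable $\tau$, with at most $t$ arithmetic operations and comparisons. It may use arbitrary real constants.

Fix $\nu$ such paths and orient each from one end to the other. Each has at least two edges, since $G$ is simple. Let $D$ be a $q\times(q-1)$ matrix with $D^\top D=I$ and $D^\top\mathbf 1=0$. Take uniform vertex marginals, and edge marginals

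$$\tau_e=\frac1q\Big(\frac{\mathbf 1\mathbf 1^\top}q+DY_eD^\top\Big).$$

For small matrices $Y_e$ these are positive and consistent, hence realizable on a forest. The joint law of the endpoints of a chosen path $e_1,\dots,e_k$ has the same form, with $Y_{e_1}\cdots Y_{e_k}$ in place of $Y_e$.

On the $i$th path, of length $k_i$, let the first two matrices be variables $Y_i,Y_i'$, and set the rest to $\epsilon I$ for a small fixed $\epsilon>0$. Give its omitted edge the potential $q\epsilon^{2-k_i}D\Theta_iD^\top$. Set all other $Y_e$ and all other omitted potentials to zero. All inputs are then affine functions of the variables $(Y_i,Y_i',\Theta_i)$, which range over an open set. The coupling term equals

$$F=\sum_{i=1}^\nu\operatorname{tr}(\Theta_i^\top Y_iY_i').$$

One of the finitely many branches of the algorithm is followed on a set with nonempty interior. It gives a straight-line program for $F$ with at most $t$ nonscalar multiplications and divisions. We now apply three classical theorems (see Bürgisser et al. 1997).

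1. All first derivatives of a rational function can be computed with at most three times as many nonscalar operations as the function (Baur and Strassen 1983). Differentiating in $\Theta_i$ gives all products $Y_iY_i'$ with at most $3t$ such operations.
2. Quadratic forms computable with $l$ nonscalar operations are linear combinations of $l$ products of linear forms (Strassen 1973). Setting $\Theta_i=0$ and taking bilinear parts shows that the $\nu$ independent matrix products have tensor rank $\mathrm{rk}\le6t$.
3. If $\nu$ independent products of $k\times k$ matrices have rank $\mathrm{rk}>\nu$, then $\nu k^\omega\le\mathrm{rk}$ (Schönhage 1981). The hypothesis holds here because there are $\nu(q-1)^2>\nu$ linearly independent outputs.

This yields:

**Proposition 8** *Let $G'$ be $b$-acyclic and $q\ge3$. Any algorithm that evaluates the coupling term by arithmetic operations and comparisons needs at least $\nu(q-1)^\omega/6$ operations in the worst case.*

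With Proposition 6, this shows that for each fixed $b$-acyclic subgraph the exponent of $q$ in the cost of the coupling term is exactly $\omega$. If $G$ consists of disjoint triangles and $G'$ keeps two edges of each, then $\nu=|E|/3$. So the bound $O((|V|+|E|)q^{\omega+\varepsilon})$ is optimal in the graph size and in $q$ simultaneously, up to the factor $q^\varepsilon$.

## 4 Examples

We compare operation counts for fixed $q$; we have not run experiments. With sparsity fully exploited, the auxiliary chain method costs the total length of the paths closed by omitted edges.

On a grid with $k$ columns, let the *comb* consist of all horizontal edges together with the first column. An omitted edge in column $j$ closes a path of length $2j-1$, so each pair of adjacent rows contributes $k^2-1$. On a complete graph with a Hamiltonian path, there are $n-j$ omitted edges closing paths of length $j$, for each $j\ge2$. This gives the following costs in terms of the number $n$ of variables.

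| Model and subgraph | Auxiliary chains | Gradient (Prop. 6) | Sweep (Prop. 7) |
|---|---|---|---|
| Square grid, comb | $\Theta(n^{3/2})$ | $O(n)$ | $O(n\alpha(n))$ |
| Two-row grid, comb | $\Theta(n^2)$ | $O(n)$ | $O(n\alpha(n))$ |
| Complete graph, path | $\Theta(n^3)$ | $O(n^2)$ | $O(n^2\alpha(n))$ |

A scalar example shows the role of the last term in (8). Take a path $o,1,2,3$ with $(P_1,P_2,P_3)=(2,0,3)$, and the single query $(o,3]$ with $W=1$. The gradient of $P_1P_2P_3$ is $(0,6,0)$.

The normal form has $(B_o,B_1,B_2,B_3)=(1,2,1,3)$ and $(\tilde P_1,\tilde P_2,\tilde P_3)=(1,0,1)$. The only slot dies at node 2, so (6) evaluates the product as an empty sum. Differentiating this computation would return zero in every coordinate. In (8), however, $\tilde W=3$ and the last term gives $\Delta_2=3$. Then $(\tilde H_1,\tilde H_2,\tilde H_3)=(0,3,0)$, and $H_2=B_2^{-1}\tilde H_2B_1=6$, as required.

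## 5 Conclusion

For a fixed number of states, the structured mean field objective and its gradient take a linear number of operations on all acyclic subgraphs and all junction trees of bounded width. Exact block coordinate ascent is nearly as cheap per sweep. The distinction between $v$- and $b$-acyclic subgraphs persists in the dependence on the number of states, where the two exponents agree if and only if $\omega=2$.

These bounds concern one iteration in exact arithmetic; they do not address global optimization or bit complexity. The linear time algorithm uses exact rank decisions, and we make no claim about its behavior in floating point. The procedure of Section 3.5, with step 3 omitted, computes the same matrices $H_w$ using only additions and multiplications, at the price of the factor $\alpha(N)$. We leave open whether this factor can be removed from sweeps, and whether the second bound of Proposition 5 can be attained deterministically.
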